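# Sharp dimension dependence of asymptotic expansions with Malliavin weights for uniformly elliptic Kolmogorov PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the error of the small-noise expansion with Malliavin weights depends jointly on the dimension $d$ and on the payoff. The coefficients are assumed to be bounded, elliptic and smooth in the maximum norm, uniformly in $d$. Fix an order $m$ and a dilation-invariant class of payoffs bounded by one. Let $\Theta\ge1$ be the best constant in the error bound $(\Theta\lambda\sqrt t)^{m+1}$, for noise level $\lambda\le1$ and time $t\le1$, in the worst case over such coefficients. We prove that $cb\le\Theta\le Cb\log(ed)$, where $b$ is computed from the $(m+1)$-th derivative of the Gaussian smoothing of the payoffs. We also find the exact order of $\Theta$ in basic cases. It is $\sqrt d$ in total variation, $\sqrt q\log^{3/2}(ed/q)$ for a digital payoff on the $q$-th largest coordinate ($q\le d/2$), and $\log^{L+1/2}d$ for polynomial-size Boolean circuits of fixed depth $L$ in the signs of the coordinates.

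**Keywords.** Asymptotic expansion, Malliavin weights, Kolmogorov PDEs, High dimension, Grothendieck inequality

## 1 Introduction

The asymptotic expansion method [11][15][19] approximates the solution of a Kolmogorov PDE with a small parameter $\lambda$ by a weighted Gaussian expectation:

$$u(t,x)=E[f(X_t^{\lambda,x})]\ \approx\ u^m(t,x)=E[f(\bar X_t^{\lambda,x})\,\mathcal M^m].\tag{1.1}$$

Takahashi and Yamada [16] use this formula in high dimension. For Lipschitz $f$ they bound its error by $cd^c(\lambda\sqrt t)^{m+1}$ with an unspecified exponent $c$, and then approximate $u^m$ by a neural network. Enlarging the network does not reduce the error in (1.1), so the factor $d^c$ decides when the method applies. Their bound treats all Lipschitz payoffs alike, while their experiments use only maximum and basket options. This suggests a question: *for which payoffs does (1.1) really lose a power of the dimension?*

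We answer it for bounded, elliptic coefficients that are smooth in the maximum norm (Assumption 1). Let $\mathcal F$ be a dilation-invariant class of payoffs bounded by one. Let $\Theta_m\ge1$ be the best constant such that $|u-u^m|\le(\Theta_m\lambda\sqrt t)^{m+1}$ for all these coefficients and payoffs. With $N$ standard Gaussian, put

$$b_k=1\vee\sup_{f\in\mathcal F,\ x\in\mathbb R^d,\ h_1,\dots,h_k\in[-1,1]^d}\big|\partial_{h_1}\cdots\partial_{h_k}E[f(x+N)]\big|^{1/k}.$$

This quantity involves no SDE. Our main theorem states that

$$c\,b_{m+1}\le\Theta_m\le C\,b_{m+1}\log(ed).\tag{1.2}$$

In terms of $b=b_{3m+4}$ we also prove $\Theta_m\le Cb\min\{b^2,\log(e+d/b^2)\}$, and show that this bound is attained for every order of magnitude of $b$. In particular, the worst-case condition is $\lambda\sqrt{td}\ll1$ for arbitrary bounded payoffs and $\lambda\sqrt t\log^{3/2}d\ll1$ for a digital option on a maximum. Each further layer of maxima and minima costs exactly one more logarithm.

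To our knowledge, the bound of [16] is the only earlier dimension estimate for (1.1), and no lower bound was known. The closest sharp results concern sums of independent vectors tested on rectangles. There the scale $\log^{3/2}d/\sqrt n$ governs the central limit theorem [4][6][7], the two-term Edgeworth expansion [10], and expansions of any order for self-normalized sums [5]. Order statistics of such sums are treated in [14]. Min–max statistics of Gaussian functionals are treated in [13], with bounds that contain a power of one matrix dimension. For Laplace expansions in high dimension, see [9]. The results on rectangles, order statistics and min–max statistics each fix a family of test sets, whereas (1.2) is a two-sided estimate for every dilation-invariant family. The index $b_k$ is a Gaussian analogue of the level-$k$ norms used for Boolean functions in [2].

Our proof does not estimate the Malliavin covariance matrix of the diffusion, as is done in [16]. We insert the expansion into the PDE and bound the residual, which is a Gaussian expression. The terms of the expansion are differential operators acting on a Gaussian semigroup, as in [12]. We combine this with polynomial extrapolation and Blei's multilinear Grothendieck inequality [1].

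Section 2 collects notation and Section 3 states the results. Section 4 proves the general bounds, Section 5 treats concrete payoffs, and Section 6 concludes. The Appendix proves the inequality on Wiener chaos that we need.

## 2 Preliminaries

We write $|x|_p$ for the $\ell^p$ norm on $\mathbb R^d$ and $\mathbf 1=(1,\dots,1)$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $m$, on $K$ in Assumption 1, and on fixed indices such as derivative orders. They never depend on $d$.

For a $k$-linear map $T$ from $(\mathbb R^d)^k$ to a Euclidean space, let

$$\|T\|_{(p)}=\sup\{|T[h_1,\dots,h_k]|_2:\ |h_1|_p,\dots,|h_k|_p\le1\}.$$

For a function $g$, let $\|D^kg\|_{(p)}=\sup_x\|D^kg(x)\|_{(p)}$. By polarization, for symmetric $T$ it suffices to take $h_1=\dots=h_k$, up to a constant. For scalar $T$ and $p\ge2$ we have

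$$\|T\|_{(\infty)}\le d^{k/2}\|T\|_{(2)},\qquad \|T\|_{(p)}\le2^k\|T\|_{(2)}^{2/p}\|T\|_{(\infty)}^{1-2/p}.\tag{2.1}$$

The second inequality is the multilinear Riesz–Thorin theorem.

We often use that all norms on polynomials of one variable and bounded degree are equivalent. After rescaling, this gives

$$\sup_{[0,s]}|P'|\le Cs^{-1}\sup_{[0,s]}|P|.\tag{2.2}$$

### 2.1 Gaussian smoothing

Let $G_\Sigma$ denote convolution with the centered Gaussian law of covariance $\Sigma$, and let $G_s=G_{sI_d}$. Gaussian integration by parts and the Cauchy–Schwarz inequality give, for $k\ge1$,

$$\|D^kG_sf(x)\|_{(2)}\le\sqrt{k!}\,s^{-k/2}\,\mathrm{Var}\big(f(x+\sqrt sN)\big)^{1/2}.\tag{2.3}$$

### 2.2 Wiener chaos

We refer to [8] for background. Let $\mathcal P_n$ be the sum of the Wiener chaoses of orders at most $n$. For a random vector $Y$, put $\|Y\|_*=\max_i\|Y^i\|_{L^2}$.

Let $Y_r\in(\mathcal P_{n_r})^d$ for $r=1,\dots,k$, let $n=\sum n_r$, and let $p\ge2$. Minkowski's inequality and hypercontractivity give $\||Y_r|_p\|_{L^{kp}}\le Cd^{1/p}p^{n_r/2}\|Y_r\|_*$. Hence

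$$E\prod_r|Y_r|_p\le Cd^{k/p}p^{n/2}\prod_r\|Y_r\|_*,\tag{2.4}$$

with $C$ independent of $p$. For a deterministic $k$-linear map $T$ there is an estimate with no loss in $d$ (Lemma 5 in the Appendix):

$$\big(E|T[Y_1,\dots,Y_k]|_2^2\big)^{1/2}\le C\|T\|_{(\infty)}\prod_r\|Y_r\|_*.\tag{2.5}$$

## 3 Main result

Fix an integer $m\ge0$ and a number $K\ge3$. Let $\lambda,t\in(0,1]$ and $\varepsilon=\lambda\sqrt t$. With a $d$-dimensional Brownian motion $B$, consider

$$dX_s^{\lambda,x}=\lambda V_0(X_s^{\lambda,x})ds+\lambda V(X_s^{\lambda,x})dB_s,\qquad X_0^{\lambda,x}=x.\tag{3.1}$$

Put $a=VV^\top$. For $f$ bounded and Borel, or Lipschitz, the function $u(t,x)=E[f(X_t^{\lambda,x})]$ solves

$$\partial_tu=\lambda V_0\cdot\nabla u+\frac{\lambda^2}2\sum_{i,j}a_{ij}\partial_i\partial_ju,\qquad u(0,\cdot)=f.$$

We write $\mathbf V=(V_0,V)$ and $\mathbf B_s=(s,B_s)$. The $i$-th row of $\mathbf V$ is $\mathbf V^i:\mathbb R^d\to\mathbb R^{d+1}$.

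### 3.1 Asymptotic expansion

**Assumption 1** (Admissible coefficients). *The map $\mathbf V$ is smooth with bounded derivatives of all orders, and*

1. *$\|D^k\mathbf V^i\|_{(\infty)}\le K$ for $1\le i\le d$ and $0\le k\le m+2$;*
2. *$a(x)\ge I_d$ for all $x$.*

**Remark 1.** The assumption allows finite-range and mean-field interactions. It also allows common factors, since the largest eigenvalue of $a$ may be of order $d$. We bound the rows separately because a Frobenius bound $\|V(0)\|\le C$, as in Assumption 1 of [16], is compatible with $a\ge I_d$ only when $d\le C^2$. Unlike [16], we require bounded coefficients.

Let $F^{\eta,y}$ solve $dF_s=\mathbf V(y+\eta F_s)d\mathbf B_s$ with $F_0=0$, so that $X^{\lambda,x}=x+\lambda F^{\lambda,x}$. Put

$$Z_i(s,y)=\frac1{i!}\partial_\eta^iF_s^{\eta,y}\Big|_{\eta=0},\qquad \bar X_t^{\lambda,x}=x+\lambda Z_0(t,x).$$

By Watanabe's theory [15][19], $E[f(x+\lambda F_t^{\eta,x})]$ is smooth in $\eta$. The expansion of order $m$ is

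$$u^m(t,x)=\sum_{j=0}^m\frac{\lambda^j}{j!}\partial_\eta^jE[f(x+\lambda F_t^{\eta,x})]\Big|_{\eta=0}=E[f(\bar X_t^{\lambda,x})\mathcal M^m],\tag{3.2}$$

$$\mathcal M^m=1+\sum_{j=1}^m\lambda^j\sum_{k=1}^j\frac1{k!}\sum_{\substack{i_1+\dots+i_k=j\\ i_r\ge1}}\ \sum_{\gamma\in\{1,\dots,d\}^k}H_\gamma\Big(Z_0,\prod_{r=1}^kZ_{i_r}^{\gamma_r}\Big).$$

Here $Z_i=Z_i(t,x)$, and $H_\gamma$ is the weight in the integration by parts formula $E[\partial^\gamma g(Z_0)Y]=E[g(Z_0)H_\gamma(Z_0,Y)]$. This is the expansion (4.1)–(4.4) of [16]. When it is written with iterated integrals as in (4.5) there, the second-order part of $L_{d,0}$ must carry an additional factor $\lambda$.

**Assumption 2** (Payoff condition of order $n_*$). *There are $A>0$ and $b\ge1$ such that*

$$\|D^kG_{sa(y)}f\|_{(\infty)}\le A\,(b/\sqrt s)^k\qquad(1\le k\le n_*,\ \ 0<s\le\varepsilon^2,\ \ y\in\mathbb R^d).$$

Since $G_{sa(y)}=G_{s(a(y)-I_d)}G_s$, every uniform bound on $D^kG_sf$ passes to $D^kG_{sa(y)}f$.

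**Proposition 1** (Error bound). *Suppose that Assumptions 1 and 2 hold. Then*

$$\sup_x|u(t,x)-u^m(t,x)|\le CA(\varepsilon b\Lambda)^{m+1}\tag{3.3}$$

*in each of the following cases:*

- *(i) $n_*=m+1$ and $\Lambda=\log(ed)$;*
- *(ii) $n_*=m+2$, $\Lambda=\log(e+d/b^2)$, $\varepsilon b\Lambda\le1$, and $\|D^kG_sf\|_{(2)}\le As^{-k/2}$ for $1\le k\le n_*$ and $0<s\le\varepsilon^2$;*
- *(iii) $n_*=3m+4$, $\Lambda=b^2$ and $\varepsilon b\Lambda\le1$.*

The proof is in Section 4.1.

### 3.2 The optimal constant

A *payoff class* is a nonempty set $\mathcal F$ of Borel functions $\mathbb R^d\to[-1,1]$ that is invariant under $f\mapsto f(r\,\cdot)$ for all $r>0$. The indicator of a cone is a payoff class by itself. Define

$$b_k(\mathcal F)=1\vee\sup_{f\in\mathcal F}\|D^kG_1f\|_{(\infty)}^{1/k}.$$

By (2.1) and (2.3), $1\le b_k\le C\sqrt d$. Let $\Theta_m(\mathcal F)$ be the least $\Theta\ge1$ such that

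$$|u(t,x)-u^m(t,x)|\le(\Theta\lambda\sqrt t)^{m+1}$$

for all admissible $\mathbf V$, all $f\in\mathcal F$, all $x$ and all $\lambda,t\in(0,1]$. Admissibility is invariant under translation, so the bound also covers all translates of $f$, that is, all strikes.

**Theorem 1** (The payoff determines the constant up to a logarithm). *For every $d$ and every payoff class $\mathcal F$,*

$$c\,b_{m+1}(\mathcal F)\le\Theta_m(\mathcal F)\le C\,b_{m+1}(\mathcal F)\log(ed).\tag{3.4}$$

*Moreover, for every $b\ge b_{3m+4}(\mathcal F)$,*

$$\Theta_m(\mathcal F)\le C\,b\min\{b^2,\ \log(e+d/b^2)\}.\tag{3.5}$$

The proof is in Section 4.2.

In the next theorem, a circuit consists of AND and OR gates of unbounded fan-in, with negations allowed at the inputs.

**Theorem 2** (Exact orders). *Let $d\ge2$ and $1\le k\le3m+4$. The quantities $b_k$ and $\Theta_m$ have the following orders, from above and below. In (d), $L\ge1$ and $\alpha\ge1$ are fixed and the constants may depend on them.*

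| Payoff class | $b_k$ | $\Theta_m$ |
|---|---|---|
| (a) all Borel functions bounded by one | $\sqrt d$ | $\sqrt d$ |
| (b) the indicator that the $q$-th largest coordinate is at most $0$, where $1\le q\le d/2$ | $\sqrt{q\log(ed/q)}$ | $\sqrt q\,\log^{3/2}(ed/q)$ |
| (c) indicators of rectangles | $\log^{1/2}d$ | $\log^{3/2}d$ |
| (d) circuits in the variables $1_{\{x_i>0\}}$ with depth at most $L$ and at most $d^\alpha$ gates | $\log^{L-1/2}d$ | $\log^{L+1/2}d$ |

*Furthermore, for each $\beta\in[1,\sqrt d]$ there is a payoff class with $b_k\asymp\beta$ for all these $k$ and $\Theta_m\asymp\beta\min\{\beta^2,\log(e+d/\beta^2)\}$.*

The proof is in Sections 5.1–5.3. Rows (a) and (c) show that both ends of (3.4) are attained. For unbounded payoffs we have the following.

**Corollary 1** (Lipschitz payoffs). *Suppose that Assumption 1 holds and $d\ge2$.*

1. *If $f$ is $1$-Lipschitz for $|\cdot|_2$ and $\varepsilon\sqrt d\le1/2$, then $|u-u^m|\le C\varepsilon(\varepsilon\sqrt d)^{m+1}$. For $t=1$ and $\lambda\sqrt d\le c$, this order is attained by some $\mathbf V$, $f$ and $x$.*
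2. *Let $\mu(x)$ be computed from the coordinates by at most $d^\alpha$ maximum and minimum gates in depth at most $L$. If $f=(\mu-\kappa_0)^+$ with $\kappa_0\in\mathbb R$, then $|u-u^m|\le C_{L,\alpha}\,\varepsilon\sqrt{\log d}\,(\varepsilon\log^{L+1/2}d)^{m+1}$.*
3. *Let $f(x)=\varphi(\xi\cdot x)$, where $\varphi$ is $1$-Lipschitz, $|\xi|_1\le1$, and $\xi^\top a(\cdot)\xi\ge\rho>0$. Then $|u-u^m|\le C_\rho\,\varepsilon^{m+2}$.*

The proof is in Section 5.4. Part 2 with $L=1$ is the maximum option. Part 3 covers an equally weighted basket of assets with a nondegenerate common factor.

## 4 Proofs of Proposition 1 and Theorem 1

The argument has the following steps.

- Proposition 1:
  - bound the coordinates of $Z_i$ uniformly in $d$ (Lemma 1);
  - show that each derivative of the payoff costs $b$, and each order of Wiener chaos costs $\sqrt\Lambda$ (Lemma 2);
  - estimate the residual of the expansion in the PDE (Lemma 3), and integrate it in time.
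- Theorem 1:
  - deduce the upper bounds from Proposition 1;
  - obtain lower bounds from two models with independent coordinates (Lemma 4).

### 4.1 Proof of Proposition 1

The function $G_\delta f$ satisfies the same hypotheses as $f$. It converges to $f$ almost everywhere as $\delta\downarrow0$, with a uniform linear growth bound. Since $X_t^{\lambda,x}$ and $\bar X_t^{\lambda,x}$ have densities, $u$ and $u^m$ converge as well. We may therefore assume that $f$ is smooth with bounded derivatives of all positive orders.

Put $g(z)=f(\lambda z)$ and $\theta=b\Lambda$. Then $g$ satisfies the hypotheses with the same $A$ and $b$, for $0<s\le t$.

**Lemma 1.** *Let $i+l\le m+2$, $s\le1$ and $h_1,\dots,h_l\in[-1,1]^d$. Then $Y=D_y^lZ_i(s,y)[h_1,\dots,h_l]$ belongs to $(\mathcal P_{i+1})^d$, and $\|Y\|_*\le Cs^{(i+1)/2}$.*

*Proof.* The claim is clear for $Z_0=\mathbf V(y)\mathbf B_s$. For $i\ge1$,

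$$Z_i(s,y)=\sum_{k=1}^i\frac1{k!}\sum_{\substack{i_1+\dots+i_k=i-k\\ i_1,\dots,i_k\ge0}}\int_0^sD^k\mathbf V(y)[Z_{i_1}(r,y),\dots,Z_{i_k}(r,y)]\,d\mathbf B_r.$$

Differentiate $l$ times in $y$. Each row of each resulting integrand is a deterministic $k$-linear map, of $(\infty)$-norm at most $K$, applied to $y$-derivatives of $Z_{i_1},\dots,Z_{i_k}$. By induction and (2.5), its entries lie in $\mathcal P_i$ and its Euclidean length has $L^2$ norm at most $Cr^{i/2}$. The Itô isometry and, for the drift, Minkowski's inequality finish the induction. □

**Lemma 2.** *Let $Y_r\in(\mathcal P_{n_r})^d$ for $r=1,\dots,k$, and let $n=\sum n_r$. Suppose that $1\le k\le n_*$, and in case (iii) that $k+n\le n_*$. Then for $0<s\le t$,*

$$\big|E\,D^kg(z+Z_0(s,y))[Y_1,\dots,Y_k]\big|\le CA\,(b/\sqrt s)^k\Lambda^{n/2}\prod_r\|Y_r\|_*.$$

*Proof.* Let $W=V(y)B_s$ and $W'=V(y)B_s'$, where $B'$ is an independent copy of $B$. Put $z'=z+sV_0(y)$ and

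$$\psi(\rho)=E\,D^kg\big(z'+\rho W+\sqrt{1-\rho^2}\,W'\big)[Y_1,\dots,Y_k],\qquad0\le\rho\le1.$$

We must bound $\psi(1)$. The $l$-th chaos component of $\partial^\gamma g(z'+W)$ is

$$\frac1{l!}E'\,D^l\partial^\gamma G_{sa(y)}g(z')[W+\mathrm iW',\dots,W+\mathrm iW'],$$

where $E'$ integrates over $B'$. The products $Y_1^{\gamma_1}\cdots Y_k^{\gamma_k}$ lie in $\mathcal P_n$. Mehler's formula therefore gives

$$\psi(\rho)=\sum_{l=0}^n\frac{\rho^l}{l!}E\,D^{k+l}G_{sa(y)}g(z')[Y_1,\dots,Y_k,W+\mathrm iW',\dots,W+\mathrm iW'].\tag{4.1}$$

In case (iii), expand by multilinearity and apply (2.5) on the Wiener space of $(B,B')$. Since $\|W\|_*\le K\sqrt s$, the $l$-th term is at most $CA(b/\sqrt s)^kb^l\prod\|Y_r\|_*$. This suffices because $b^l\le\Lambda^{n/2}$.

In cases (i) and (ii), (4.1) shows that $\psi$ is a polynomial of degree at most $n$. Thus $|\psi(1)|\le C\sup_{[0,1/2]}|\psi|$. For $\rho\le1/2$, integrating first over $W'$ gives

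$$|\psi(\rho)|\le\|D^kG_{(1-\rho^2)sa(y)}g\|_{(p)}\,E\prod_r|Y_r|_p.$$

Take $p=2\Lambda$ and apply (2.4). In case (i), use $\|\cdot\|_{(p)}\le\|\cdot\|_{(\infty)}$ and $d^{1/p}\le e$. In case (ii), (2.1) bounds the first factor by $CA(b/\sqrt s)^kb^{-2k/p}$, and $(d/b^2)^{1/p}\le e$. □

The pair $(y+\lambda F_s^{\lambda,y},\,z+F_s^{\lambda,y})$ is a Markov process. Let $P_s$ be its semigroup. Its generator is $\mathcal L=\mathcal L_0+\lambda\mathcal L_1+\lambda^2\mathcal L_2$, where, with coefficients evaluated at $y$,

$$\mathcal L_0=\tfrac12\sum a_{ij}\partial_{z_i}\partial_{z_j}+V_0\cdot\nabla_z,\qquad\mathcal L_1=\sum a_{ij}\partial_{y_i}\partial_{z_j}+V_0\cdot\nabla_y,\qquad\mathcal L_2=\tfrac12\sum a_{ij}\partial_{y_i}\partial_{y_j}.$$

Let $\bar P_s\psi(y,z)=E\psi(y,z+Z_0(s,y))$ be the semigroup of $\mathcal L_0$. Define functions of $(y,z)$ by

$$v_j(s)=\frac1{j!}\partial_\eta^jE[g(z+F_s^{\eta,y})]\Big|_{\eta=0},\qquad w_j=(\partial_s-\mathcal L_0)v_j,\qquad S_n=\sum_{j=0}^n\lambda^jv_j.$$

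Terms with a negative index are zero. We have $S_m(0)=g$, and $u-u^m$ is the value of $P_tg-S_m(t)$ at $(x,x/\lambda)$. Differentiating the backward equation in the parameter gives $w_j=\mathcal L_1v_{j-1}+\mathcal L_2v_{j-2}$. Hence

$$(\mathcal L-\partial_s)S_n=\lambda^{n+1}w_{n+1}+\lambda^{n+2}\mathcal L_2v_n.\tag{4.2}$$

**Lemma 3.** *Suppose that $1\le j+l+l'\le\min\{n_*,m+2\}$, and in case (iii) that $3j+2l+l'\le n_*$. Then for $0<s\le t$,*

$$\|D_y^lD_z^{l'}v_j(s)\|_{(\infty)}+s\|D_y^lD_z^{l'}w_j(s)\|_{(\infty)}\le CA\,s^{(j-l')/2}\,\theta^j\,b^{l+l'}\Lambda^{l/2}.$$

*Proof.* For $0\le r\le s$, let $\tilde v_j(r,s)=\bar P_{s-r}v_j(r)$. Then $\tilde v_0(r,s)=Eg(z+Z_0(s,y))$. For $j\ge1$, the chain rule and independence of increments give

$$\tilde v_j(r,s)=\sum_{k_0=1}^j\frac1{k_0!}\sum_{\substack{i_1+\dots+i_{k_0}=j\\ i_1,\dots,i_{k_0}\ge1}}E\,D^{k_0}g(z+Z_0(s,y))[Z_{i_1}(r,y),\dots,Z_{i_{k_0}}(r,y)].$$

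Apply $D_y^lD_z^{l'}$ in directions from $[-1,1]^d$. A $z$-derivative adds a deterministic argument. A $y$-derivative either acts on an existing argument or adds an argument $D_yZ_0(s,y)[h]\in(\mathcal P_1)^d$.

We obtain a bounded number of terms of the form in Lemma 2, with

$$k=k_0+l_0+l',\qquad n=j+k_0+l_0,\qquad k_0\le j,\quad l_0\le l.$$

By Lemma 1, the product of the $\|\cdot\|_*$ norms of the arguments is at most $Cs^{n/2}$. Each term is thus at most

$$CAb^k\Lambda^{n/2}s^{(n-k)/2}\le CA\,b^{j+l+l'}\Lambda^{j+l/2}s^{(j-l')/2},\tag{4.3}$$

uniformly in $r\le s$. Taking $r=s$ proves the bound for $v_j$.

For $w_j$, we claim that $v_j(r)=p_j(r,y,\nabla_z)\bar P_rg$, where $p_j(r,y,\xi)$ is polynomial in $(r,\xi)$ and has degree at most $2j$ in $r$. This follows by induction from

$$v_j(r)=\int_0^r\bar P_{r-r'}(\mathcal L_1v_{j-1}+\mathcal L_2v_{j-2})(r')\,dr'\quad(j\ge1),\qquad\partial_{y_i}\bar P_rg=r(\partial_{y_i}\mathcal L_0)\bar P_rg.$$

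Indeed, $\bar P$ commutes with operators of the form $p(y,\nabla_z)$. The operators $\mathcal L_1$ and $\mathcal L_2$ raise the degree in time by at most one and two, and the integration raises it by one.

Consequently $\tilde v_j(r,s)=p_j(r,y,\nabla_z)\bar P_sg$ is a polynomial in $r$ of degree at most $2j$, and $w_j(s)=\partial_r\tilde v_j(r,s)|_{r=s}$. The same holds after differentiation in $(y,z)$. Now apply (2.2) to (4.3). □

Since $\mathcal L_2\psi=\frac12E\,D_y^2\psi[V(y)B_1,V(y)B_1]$, inequality (2.5) and Lemma 3 give

$$|\mathcal L_2v_j(s)|\le CAs^{j/2}\theta^{j+2}.\tag{4.4}$$

This holds for $j\le m-1$ in case (i), and for $j\le m$ in the other cases.

*Cases (ii) and (iii).* By Itô's formula and (4.2),

$$P_tg-S_m(t)=\int_0^tP_{t-s}\big(\lambda^{m+1}w_{m+1}+\lambda^{m+2}\mathcal L_2v_m\big)(s)\,ds.$$

Lemma 3 gives $|w_{m+1}(s)|\le CAs^{(m-1)/2}\theta^{m+1}$, which is integrable at zero. With (4.4), the error is at most $CA\{(\varepsilon\theta)^{m+1}+(\varepsilon\theta)^{m+2}\}$. Since $\varepsilon\theta\le1$, this proves (3.3).

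*Case (i).* Only $m+1$ derivatives of the payoff are now available, so we must avoid $\mathcal L_2v_m$. We do this by freezing $y$ in the last term of the expansion on dyadic time intervals.

Let $p=2\Lambda$, so that $d^{1/p}\le e$. Apply the Burkholder–Davis–Gundy inequality, with constant $C\sqrt p$, to each coordinate. Using $|\mathbf V^i|_2\le K$ and then $|\mathbf V^i(y+\lambda F)-\mathbf V^i(y)|_2\le K\lambda|F|_\infty$, we get

$$\big\||F_r^{\lambda,y}|_\infty\big\|_{L^p}\le C\sqrt{\Lambda r},\qquad\big\||F_r^{\lambda,y}-Z_0(r,y)|_\infty\big\|_{L^p}\le C\lambda\Lambda r.$$

Therefore

$$|(P_r-\bar P_r)\psi|\le C\lambda\big(\sqrt{\Lambda r}\,\|D_y\psi\|_{(\infty)}+\Lambda r\,\|D_z\psi\|_{(\infty)}\big).\tag{4.5}$$

Let $2s\le t$. Itô's formula and (4.2) yield

$$P_sS_{m-1}(s)-S_{m-1}(2s)=\int_0^sP_r\big(\lambda^mw_m+\lambda^{m+1}\mathcal L_2v_{m-1}\big)(2s-r)\,dr,$$

$$\bar P_sv_m(s)-v_m(2s)=-\int_0^s\bar P_rw_m(2s-r)\,dr.$$

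Combining these identities, we find

$$\begin{aligned}P_sS_m(s)-S_m(2s)={}&\lambda^m(P_s-\bar P_s)v_m(s)+\lambda^m\int_0^s(P_r-\bar P_r)w_m(2s-r)\,dr\\&+\lambda^{m+1}\int_0^sP_r\mathcal L_2v_{m-1}(2s-r)\,dr.\end{aligned}$$

By Lemma 3, (4.4) and (4.5), each of the three terms is at most $CA(\lambda\sqrt s\,\theta)^{m+1}$.

Put $s_i=2^{-i}t$. Since $S_m(s)\to g$ uniformly as $s\downarrow0$,

$$P_tg-S_m(t)=\sum_{i\ge1}P_{t-2s_i}\big(P_{s_i}S_m(s_i)-S_m(2s_i)\big).$$

Summing the geometric series proves (3.3). □

### 4.2 Proof of Theorem 1

*Upper bounds.* The Landau–Kolmogorov inequality $\sup|\psi^{(k)}|\le C(\sup|\psi|)^{1-k/n}(\sup|\psi^{(n)}|)^{k/n}$, applied to $G_1f$ along lines, gives

$$b_k\le Cb_n\qquad(1\le k\le n).\tag{4.6}$$

By dilation invariance, $\|D^kG_sf\|_{(\infty)}\le(b_k/\sqrt s)^k$ for all $f\in\mathcal F$. Thus Assumption 2 holds with $A=C$ and any $b\ge b_{n_*}$. The additional hypothesis in case (ii) follows from (2.3).

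Case (i) of Proposition 1 gives the upper bound in (3.4). Cases (ii) and (iii) give the error bound required for (3.5) when $\varepsilon\theta\le1$. When $\varepsilon\theta>1$, use instead $|u-u^0|\le2$ and $|u^j-u^{j-1}|\le C(\varepsilon\theta)^j$ for $1\le j\le m$. The latter follows from Lemma 3.

*Lower bound.* For admissible $\mathbf V$, $g\in\mathcal F$ and $z\in\mathbb R^d$, put

$$e_j=\frac1{j!}\partial_\eta^jE[g(z+F_1^{\eta,0})]\Big|_{\eta=0}.$$

Let $e_j^*$ be the supremum of $|e_j|$ over all these choices. The first two parts of the next lemma prove the lower bound in (3.4). The third part is used in Section 5.

**Lemma 4.**

1. *$e_{m+1}^*\le\Theta_m^{m+1}$ and $e_1^*\le C\Theta_m$.*
2. *$\|D^jG_1g\|_{(\infty)}\le Ce_j^*$ for $g\in\mathcal F$ and $1\le j\le m+1$.*
3. *Suppose that $g\in\mathcal F$ depends only on the variables $1_{\{x_i>0\}}$, and let $Q(r)=E[g(N-r\mathbf 1)]$. Then $(1+r^2)|Q'(r)|\le Ce_1^*$ for all $r$.*

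*Proof.* 1. Apply the definition of $\Theta_m$ with $t=1$, $f=g(\cdot/\lambda)$, $x=\lambda z$ and coefficients $\mathbf V(\cdot-x)$. This gives

$$\Big|E[g(z+F_1^{\lambda,0})]-\sum_{j\le m}\lambda^je_j\Big|\le(\Theta_m\lambda)^{m+1},\qquad0<\lambda\le1.\tag{4.7}$$

Dividing by $\lambda^{m+1}$ and letting $\lambda\downarrow0$ proves the first claim, and also the second if $m=0$. If $m\ge1$, the polynomial in (4.7) is bounded by $2$ on $[0,1/\Theta_m]$, and (2.2) applies.

2\. Fix $\chi\in C_c^\infty(\mathbb R)$ such that $|\chi^{(k)}|\le1$ for $0\le k\le m+3$, and $\chi(r)=\kappa r$ near zero for some $\kappa=\kappa(m)>0$. For $h\in[-1,1]^d$ and $|\tau|\le1$, the coefficients

$$V=I_d,\qquad V_0^i(y)=\tau h_i+\chi(y_i)\tag{4.8}$$

are admissible. At $y=0$ they have the same $Z_i$ as the linear equation $dF=(\tau h+\kappa\eta F)ds+dB$. At time one, the solution of that equation is Gaussian with mean $\tau\zeta(\kappa\eta)h$ and covariance $\zeta(2\kappa\eta)I_d$, where $\zeta(r)=(e^r-1)/r$.

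Take $z=x-\tau h$. Then $e_j$ is the Taylor coefficient of $\eta^j$ in

$$G_{\zeta(2\kappa\eta)}g\big(x+\tau(\zeta(\kappa\eta)-1)h\big).$$

This follows from the chain rule for smooth $g$, and by approximation for bounded $g$. Hence $e_j$ is a polynomial in $\tau$ of degree at most $j$, and its coefficient of $\tau^j$ is

$$\frac{(\kappa/2)^j}{j!}D^jG_1g(x)[h,\dots,h].$$

The polynomial is bounded by $e_j^*$ on $[-1,1]$, so this coefficient is at most $Ce_j^*$ in absolute value. Polarization gives the claim.

3\. Take $V_0=0$, $V(y)=\mathrm{diag}(2+\chi(y_i))$ and $z=-2r\mathbf 1$. With $N=B_1$ we have $Z_0=2N$ and $Z_1^i=\kappa(N_i^2-1)$. Integration by parts gives

$$e_1=\frac\kappa2\sum_iE[g(N-r\mathbf 1)(N_i^3-3N_i)],\qquad Q'(r)=-\sum_iE[g(N-r\mathbf 1)N_i].$$

Given the other coordinates, $g(N-r\mathbf 1)$ is affine in $1_{\{N_i>r\}}$. Also,

$$E[1_{\{N_i>r\}}(N_i^3-3N_i)]=(r^2-1)\phi(r)=(r^2-1)E[1_{\{N_i>r\}}N_i].$$

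Thus $|e_1|=\frac\kappa2|r^2-1|\,|Q'(r)|$. Part 2 with $j=1$ gives $|Q'(r)|\le Ce_1^*$, and the claim follows. □

This completes the proof of Theorem 1. □

## 5 Examples

We now prove Theorem 2 and Corollary 1. We begin with an estimate for payoffs $f$ that depend only on the variables $1_{\{x_i>0\}}$.

Fix $x\in\mathbb R^d$ and $h\in[-1,1]^d$. For complex $\tau$, put

$$\pi_i=\Phi(x_i),\qquad\nu_i=\min\{\pi_i,1-\pi_i\},\qquad\delta_i=\Phi(x_i+\tau h_i)-\pi_i.$$

The function $J(\tau)=G_1f(x+\tau h)$ is entire. It is the integral of $f$ against the product of the complex Bernoulli measures with parameters $\pi_i+\delta_i$. By Cauchy's estimate and polarization,

$$|J(\tau)|\le C\ \text{ for all }x,h\text{ and }|\tau|\le1/\beta\quad\Longrightarrow\quad\|D^kG_1f\|_{(\infty)}\le C\beta^k.\tag{5.1}$$

Let $R\ge1$ and $|\tau|\le1/R$. We have $|\delta_i|\le2|\tau|\phi(x_i)e^{|\tau x_i|}$, and Mills' inequality gives $\phi(x_i)\le(1+|x_i|)\nu_i$. Hence

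$$\begin{aligned}&|\delta_i|\le C|\tau|R\,\nu_i&&\text{if }|x_i|\le R,\\&|\delta_i|\le Ce^{-R^2/4},\qquad|\delta_i|^2/\nu_i\le C|\tau|^2e^{-R^2/4}&&\text{if }|x_i|>R.\end{aligned}\tag{5.2}$$

For the lower bounds we use the standard relation

$$\phi(r)/\pi\asymp1+r\asymp\sqrt{\log(e/\pi)}\qquad\text{when }\pi=1-\Phi(r)\le1/2.\tag{5.3}$$

### 5.1 Order statistics, rectangles and total variation

Let $f$ be the payoff in (b), and let $R^2=4\log(ed/q)$. Let $M$ be the number of positive coordinates of $x+N$, and put $\bar M=EM=\sum\pi_i$. By the Cauchy–Schwarz inequality,

$$|J(\tau)|^2\le\Pr(M<q)\prod_i\Big(1+\frac{|\delta_i|^2}{\pi_i(1-\pi_i)}\Big).$$

The first factor is at most $e\,E[e^{-M/q}]\le\exp(1-\bar M/(2q))$. By (5.2), the product is at most $\exp\{C|\tau|^2(R^2\bar M+q)\}$. Therefore $|J|\le C$ for $|\tau|\le c/(R\sqrt q)$. Now (5.1) gives $b_k\le CR\sqrt q$, and (3.5) gives $\Theta_m\le CR^3\sqrt q$.

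For the converse, choose $r$ with $\pi=1-\Phi(r)=q/d$. Differentiating the binomial distribution function and using Stirling's formula, we obtain

$$Q'(r)=\frac{\phi(r)}\pi\,q\binom dq\pi^q(1-\pi)^{d-q}\ge cR\sqrt q.$$

Since $|Q'|\le b_1$, (4.6) gives $b_k\ge cR\sqrt q$. Lemma 4 and (5.3) give $C\Theta_m\ge e_1^*\ge cR^3\sqrt q$. This proves (b).

For (a), the upper bounds follow from $b_k\le C\sqrt d$ and (3.5). The lower bounds follow from (b) with $q=\lfloor d/2\rfloor$.

For (c), we use an estimate of Anderson, Hall and Titterington in the form of Lemma 2.3 of [6]: for $d\ge3$ and every indicator $f$ of a rectangle,

$$\sup_x\sum_{\gamma\in\{1,\dots,d\}^k}|\partial^\gamma G_1f(x)|\le C_k\log^{k/2}d.$$

Together with (3.4), this gives the upper bounds; for $d=2$ they follow from (a). The lower bounds follow from (b) with $q=1$. □

### 5.2 Circuits of bounded depth

We use Tal's theorem [17]. Suppose that $\Psi:\{-1,1\}^d\to\{0,1\}$ is computed by a circuit of depth at most $L$ with at most $S$ gates, where $S\ge d\ge2$. Then its Fourier–Walsh coefficients satisfy

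$$\sum_{|I|=k}|\hat\Psi(I)|\le\Gamma^k\quad\text{for all }k,\qquad\Gamma=C_L\log^{L-1}S.$$

In particular, the multilinear extension of $\Psi$ is bounded by $2$ on the polydisc $|\zeta_i|\le1/(2\Gamma)$. The same is true after any inputs are fixed, because this increases neither size nor depth.

Take $S=d^\alpha$ and $R^2=4\log(ed)$. We use the random restriction argument of [3]. For $|x_i|\le R$, the $i$-th complex Bernoulli measure is a mixture of two measures:

- with weight $1-2\nu_i$, the point mass at the sign of $x_i$;
- with weight $2\nu_i$, the measure with masses $(1\pm\zeta_i)/2$ at $\pm1$, where $\zeta_i=\delta_i/\nu_i$.

By (5.2), $|\zeta_i|\le1/(2\Gamma)$ when $|\tau|\le c/(R\Gamma)$. For any fixed values of the other inputs, the integral over these coordinates is therefore at most $2$ in modulus. The product of the remaining measures has total variation at most

$$\prod_{|x_i|>R}(1+2|\delta_i|)\le\exp(Cde^{-R^2/4})\le C.$$

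By (5.1), $b_k\le CR\Gamma\le C\log^{L-1/2}d$. Then (3.4) gives $\Theta_m\le C\log^{L+1/2}d$.

For the lower bounds we may assume that $d$ is large, since the class contains the payoff (b) with $q=1$. Put $n=\lfloor d^{1/L}\rfloor$, and let $\pi\in(0,1)$ solve $\pi=(1-\pi)^n$. Then $n\pi\asymp\log n$, and $n'=\lfloor1/\pi\rfloor\le n$.

Take $n'$ complete $n$-ary trees of NOR gates, each of depth $L-1$, on disjoint sets of variables. Join their outputs by one more NOR gate. By De Morgan's laws this is a circuit of depth $L$, with at most $d$ inputs and at most $d$ gates.

Choose $r$ with $1-\Phi(r)=\pi$. Every gate below the top then equals one with probability $\pi$. The chain rule and (5.3) give

$$|Q'(r)|=n'(1-\pi)^{n'-1}\Big(\frac{n\pi}{1-\pi}\Big)^{L-1}\phi(r)\asymp\log^{L-1/2}d,\qquad r^2\asymp\log d.$$

The lower bounds in (d) follow from (4.6) and Lemma 4. □

**Remark 2.** For $m\ge1$, the expansion does break down at the scale $1/\Theta_m$ in each of the classes (a)–(d). Suppose that the worst-case error is at most one for all $\lambda\le\lambda_0$, where $\lambda_0\le1$. Then the polynomial in (4.7) is bounded by $2$ on $[0,\lambda_0]$, so $e_1^*\le C/\lambda_0$. The proofs above show that $e_1^*\ge c\Theta_m$. Hence $\lambda_0\le C/\Theta_m$.

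### 5.3 Optimality of (3.5)

Consider the payoff (b) on the first $d'\le d$ coordinates. The unused coordinates change neither $b_k$ nor $Q$. Section 5.1 therefore gives

$$b_k\asymp\sqrt{q\log(ed'/q)},\qquad\Theta_m\ge c\sqrt q\log^{3/2}(ed'/q).$$

If $\beta^2\le\log(ed)$, take $q=1$ and $d'=2\vee\lfloor e^{\beta^2-1}\rfloor$. Then $b_k\asymp\beta$ and $\Theta_m\ge c\beta^3$.

Otherwise take $d'=d$, and choose $q\le d/2$ with $q\log(ed/q)\asymp\beta^2$. This is possible because the expression increases from $\log(ed)$ to order $d$, and at most doubles when $q$ increases by one. Then $b_k\asymp\beta$ and $\Theta_m\ge c\beta\log(e+d/\beta^2)$.

In both cases (3.5) supplies the matching upper bound. This completes the proof of Theorem 2. □

### 5.4 Lipschitz payoffs, maximum options and basket options

*Proof of Corollary 1.* 1. By (2.3) and the Gaussian Poincaré inequality, $\|D^kG_sf\|_{(2)}\le Cs^{(1-k)/2}$. Apply case (ii) of Proposition 1 with $A=C\varepsilon$ and $b=\sqrt d$.

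For sharpness, let $g(z)=\sin(\mathbf 1\cdot z/\sqrt d)$, so that $\|D^{m+1}G_1g\|_{(\infty)}=e^{-1/2}d^{(m+1)/2}$. The proof of part 2 of Lemma 4 provides coefficients of the form (4.8) and a point $z$ with $|e_{m+1}|\ge cd^{(m+1)/2}$. Translate the coefficients as in (4.7), and take the $1$-Lipschitz payoff $f=\lambda g(\cdot/\lambda)$. At $t=1$ and $x=\lambda z$,

$$|u^{m+1}-u^m|\ge c\lambda(\lambda\sqrt d)^{m+1}.$$

These coefficients are also admissible at order $m+1$, so $|u-u^{m+1}|\le C\lambda(\lambda\sqrt d)^{m+2}$. The claim follows when $\lambda\sqrt d$ is small enough.

2\. Write $f=\int_{\kappa_0}^\infty f_\sigma\,d\sigma$ with $f_\sigma=1_{\{\mu>\sigma\}}$. Each $f_\sigma$ is a translate of a payoff in class (d). Put $b=\log^{L-1/2}(ed)$.

Fix $x$, and write $|\sigma-\mu(x)|=r\sqrt s$. Since $\mu$ is $1$-Lipschitz for $|\cdot|_\infty$, we have $f_\sigma(x+\sqrt sN)=f_\sigma(x)$ outside an event of probability at most $2de^{-r^2/2}$. Theorem 2, (2.1) and (2.3) give

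$$\|D^kG_sf_\sigma(x)\|_{(\infty)}\le Cs^{-k/2}\min\{b^k,\ d^{(k+1)/2}e^{-r^2/4}\}.$$

Integrating over $\sigma$ yields $\|D^kG_sf\|_{(\infty)}\le C\sqrt{s\log d}\,(b/\sqrt s)^k$. Apply case (i) with $A=C\varepsilon\sqrt{\log d}$.

3\. The function $G_{sa(y)}f$ is a one-dimensional Gaussian smoothing of $\varphi$, with variance at least $\rho s$, evaluated at $\xi\cdot x$. Since $|\xi|_1\le1$, we get $\|D^kG_{sa(y)}f\|_{(\infty)}\le C(\rho s)^{(1-k)/2}$. Apply case (iii) with $b=1$ and $A=C_\rho\varepsilon$. □

## 6 Conclusion

Under Assumption 1, one derivative of the Gaussian smoothing of a dilation-invariant payoff class determines the worst-case constant $\Theta_m$ within a factor $\log(ed)$. The expansion loses a factor $\sqrt d$ per order for a digital on the median, and only a power of $\log d$ for polynomial-size, bounded-depth combinations of maxima and minima.

The lower bounds are worst-case statements, and a particular model may behave better. We have not tracked the growth of the constants in $m$. The Black–Scholes, CEV and Heston models used in the experiments of [16] have unbounded and degenerate coefficients, so they lie outside Assumption 1. Extending the estimates to them is left open.

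## A A Grothendieck inequality on Wiener chaos

The following lemma is a consequence of Blei's multilinear Grothendieck inequality ([1], Section 12.4). For completeness we give a proof by the truncation argument for the classical inequality ([18], Section 3.5).

**Lemma 5.** *Let $T$ be a $k$-linear map from $(\mathbb R^d)^k$ to a Euclidean space, and let $Y_1,\dots,Y_k\in(\mathcal P_n)^d$. Then (2.5) holds with a constant depending only on $k$ and $n$.*

*Proof.* It suffices to prove, for scalar forms of every order, that

$$|E\,T[Y_1,\dots,Y_k]|\le C\|T\|_{(\infty)}\prod_r\|Y_r\|_*.\tag{A.1}$$

Indeed, (2.5) follows by applying (A.1) to the $2k$-linear form $\langle T[\cdot],T[\cdot]\rangle$.

By multilinearity we may assume that $Y_r^i$ is a multiple Wiener integral of order $n_r\le n$, with kernel $y_r^i\in H^{\otimes n_r}$ of norm at most one. Here $H$ is the underlying Hilbert space. The diagram formula [8] writes $E\prod_rY_r^{i_r}$ as a sum of a bounded number of contractions $\mathcal G(y_1^{i_1},\dots,y_k^{i_k})$. Each $\mathcal G$ is a multigraph without loops on $\{1,\dots,k\}$, and each edge contracts two tensor slots.

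Fix $\mathcal G$, and let $\mathfrak s$ be the supremum of

$$\Big|\sum_{i_1,\dots,i_k}T_{i_1\dots i_k}\,\mathcal G(y_1^{i_1},\dots,y_k^{i_k})\Big|\tag{A.2}$$

over all tensors of norm at most one, symmetric or not. It is finite, since repeated use of the Cauchy–Schwarz inequality gives $|\mathcal G(y_1,\dots,y_k)|\le\prod\|y_r\|$. It is the same for every separable infinite-dimensional $H$.

Embed $H$ isometrically in $L^2(\Omega)$ by the Wiener integral, using an independent copy of $\Omega$ for each edge. Then $y_r^i$ becomes a function $\varphi_r^i$ of the variables on the edges at $r$, and

$$\mathcal G(y_1^{i_1},\dots,y_k^{i_k})=E\prod_r\varphi_r^{i_r}.$$

For arbitrary square-integrable functions of those same variables, the right side is the contraction $\mathcal G$ over the Hilbert space $L^2(\Omega)$. The definition of $\mathfrak s$ therefore applies to them as well.

Hypercontractivity gives $\|\varphi_r^i\|_{L^4}\le3^{n/2}$. Split each function as $\varphi1_{\{|\varphi|\le M\}}+\varphi1_{\{|\varphi|>M\}}$. The first part is bounded by $M$ and has $L^2$ norm at most one. The second has $L^2$ norm at most $3^n/M$.

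Replace the $k$ factors in (A.2) by their bounded parts, one at a time. Each replacement changes the sum by at most $3^n\mathfrak s/M$, and the final sum is at most $M^k\|T\|_{(\infty)}$. Hence

$$\mathfrak s\le M^k\|T\|_{(\infty)}+k3^n\mathfrak s/M.$$

Taking $M=2k3^n$ gives $\mathfrak s\le2M^k\|T\|_{(\infty)}$, which proves (A.1). □
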